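# Stationary Kernels Exploit Weight Sharing but Not Composition: Entropy Thresholds for Deep Sawtooth Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The sawtooth is cheap for a narrow deep network and exponentially expensive for the neural tangent kernel (NTK). Yet a stationary kernel tuned to its frequency learns it at a cost independent of depth. We ask whether other compositional targets admit such a repair, and answer the question for compositions of $L$ asymmetric tent maps. The NTK's learning curve has a cutoff with a Gaussian profile at sample size $e^{H_L}$, where $H_L$ is the total entropy of the layers. If the layers are drawn independently, no stationary kernel improves this curve, even with full knowledge of the target. If all layers share one transcendental parameter, some stationary kernel beats the NTK by a factor exponential in $L$. For almost every shared parameter, its cost is nevertheless still exponential. The proofs use a depth-uniform fourth-moment bound on the spectrum and a strong-disorder estimate for exponential sums over lattice paths.

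## 1 Introduction

Ganguli and Constantinescu (2026) compare the NTK with narrow deep ReLU networks on the circle. Their gap theorem concerns targets with a fixed fraction of their Fourier mass at one high frequency, and their witness is the sawtooth of Telgarsky (2016).

This concentration makes the target hard for the NTK but easy for other kernels. A stationary kernel supported on the first few harmonics of the sawtooth learns it to any fixed accuracy from boundedly many samples. The witness therefore leaves a question open: *on a compositional target, how much of the NTK's cost is removed by choosing the best possible kernel spectrum?*

**Two ways to move the peak.** We keep the width-two architecture and move the peak of layer $\ell$ from $1/2$ to $p_\ell$. The peaks are either drawn independently or shared by all layers. The competing kernel may depend on the target but must be stationary. On the circle this allows every dot-product kernel, including the NTKs of all depths and activations.

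**Contributions.**

1. **The NTK's learning curve** (Theorem 3). At $\log n=H_L+t\sqrt{V_L}$ its risk tends to $\Phi(-t)/12$. Here $H_L$ and $V_L$ are the mean and variance of the target's log-slope, and $\Phi$ is the normal distribution function.
2. **Optimality for independent layers** (Theorem 4). The best stationary kernel has the same limiting curve.
3. **An exponential gain for shared layers** (Theorem 6). For every transcendental peak, the best stationary kernel has a strictly smaller sample exponent than the NTK. For almost every peak, that exponent is positive.

| Peaks | NTK | Best stationary kernel |
|---|---|---|
| all $1/2$ | $2^{L+o(L)}$ | bounded |
| shared, almost every $p$ | $e^{h(p)L+o(L)}$ | between $e^{c'L}$ and $e^{(h(p)-c)L}$ |
| independent | $e^{H_L+O(\sqrt L)}$ | the same, including the $\sqrt L$ term |

*Table 1: Samples needed for a fixed risk in $(0,1/12)$. The function $h$ is the binary entropy.*

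**What is new.** Theorem 3 is elementary and serves as the baseline. The other two results require more than the frequency scale of the target, because they depend on how its mass is distributed within that scale. For independent layers the mass is spread out. For shared layers almost all of it lies on an exponentially thin set, even though the slopes satisfy no multiplicative relation. To our knowledge, neither fact was known.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat independent and shared layers. The supplement proves the auxiliary results.

## 2 Related Work

**Iterated maps and depth.** Chatziafratis et al. (2020) and Bu, Zhang and Luo (2020) derive depth separations from periodic orbits and topological entropy. These quantities count oscillations. Our targets all have $2^L$ linear pieces, so counting does not distinguish them.

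**Kernel lower bounds.** Dimension and convex-hull arguments show that one kernel cannot serve a large class of targets (Kamath, Montasser and Srebro, 2020; Hayakawa and Suzuki, 2020). Our competitor is chosen after the target. Its risk is governed by the classical linear oracle risk (Tsybakov, 2009), and the difficulty is to evaluate that quantity.

**Spectra generated by stretching.** The link between stretching rates and coarse Fourier mass is familiar for passive scalars (Antonsen et al., 1996), and Lemma 2 is a simple instance. Singular spectra are known for many substitution tilings with a single inflation factor (Baake, Grimm and Mañibo, 2018; Bufetov and Solomyak, 2021). Our shared maps have two multiplicatively independent factors.

**Borrowed methods.** Our exponential sums resemble directed paths with random phases (Nguyen, Spivak and Shklovskii, 1985). We adapt the fractional-moment and change-of-measure ideas that Comets and Vargas (2006) and Lacoin (2010) used for polymers with independent positive weights. Our weights are complex and satisfy many exact relations. Grouping words by contraction ratio follows Galicer et al. (2016). The lower bound in Theorem 6 uses the Erdős–Kahane argument (see Peres, Schlag and Solomyak, 2000).

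## 3 Setup

We identify the circle with $[0,1]$ with its endpoints joined. Write $e(x)=e^{2\pi ix}$, and $\hat f(\xi)=\int_0^1f(x)e(-\xi x)\,dx$ for real $\xi$. Unmarked norms are $L^2$ norms.

**The targets.** For $p\in(0,1)$ and $q=1-p$, let
$$T_p(x)=\tfrac1p\,\mathrm{ReLU}(x)-\tfrac1{pq}\,\mathrm{ReLU}(x-p),\qquad g_L=T_{p_L}\circ\cdots\circ T_{p_1}.$$
All peaks lie in a fixed interval $[p_0,1-p_0]$ with $p_0>0$. Thus $g_L$ belongs to the architecture class $\mathcal C_{L,2,O(L)}$ of Ganguli and Constantinescu.

Each linear piece of $g_L$ maps onto $[0,1]$, so $g_L-\frac12$ has mean zero and mean square $1/12$ on each piece. Let $r(x)$ be the length of the piece containing $x$. For uniform $x$ it is a product of independent factors, equal to $p_\ell$ with probability $p_\ell$ and to $q_\ell$ otherwise. Hence $\log(1/r)$ has mean and variance
$$H_L=\sum_\ell h(p_\ell),\qquad V_L=\sum_\ell p_\ell q_\ell\log^2(p_\ell/q_\ell),$$
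where $h(p)=-p\log p-q\log q$.

**Estimators.** We observe $n$ independent uniform inputs and their labels under $g$, with Gaussian noise of fixed variance $\sigma^2>0$. A stationary kernel has the form $\sum_k\mu_ke(k(x-y))$, with summable $\mu_k=\mu_{-k}\ge0$. Ridge regression minimizes the mean squared training error plus $\lambda\|f\|_{\mathcal H}^2$. Its risk is the expected squared $L^2$ distance to $g$.

The bias-augmented NTK of fixed depth has $\mu_k\asymp(1+k^2)^{-1}$ (Basri et al., 2019; Bietti and Bach, 2021). We use nothing else about it. Let $R_{\rm NTK}(n)$ be the infimum of its risk over $\lambda>0$. Let $R_{\rm best}(n)$ be the infimum over $\lambda$ and all stationary kernels. These choices may depend on $g$ and $n$, but not on the sample.

**Two background facts.** Put $\mathcal E(K)=\sum_{|k|>K}|\hat g(k)|^2$. Both lemmas are proved in Supplement A.

**Lemma 1.** *Uniformly over $g:[0,1]\to[0,1]$, as $n\to\infty$:*

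*(a) $R_{\rm best}(n)\ge\sum_k|\hat g(k)|^2/(1+n|\hat g(k)|^2/\sigma^2)$. This holds for every $n$.*

*(b) $R_{\rm best}(n)\le\sum_{k\notin S}|\hat g(k)|^2+o(1)$ whenever $|S|\le n/\log^2n$.*

*(c) $\mathcal E(n\log^3n)-o(1)\le R_{\rm NTK}(n)\le\mathcal E(n/\log^3n)+o(1)$.*

**Lemma 2.** *For $g=g_L$ and $A,K\ge1$,*
$$\Big|\sqrt{\mathcal E(K)}-\sqrt{\tfrac1{12}\Pr\big(r\le\tfrac1{AK}\big)}\Big|\le\sqrt{\Pr\big(\tfrac1{AK}<r<\tfrac AK\big)}+\frac C{\sqrt A}.$$

We also use two standard tools. For $f$ supported in $[0,1]$,
$$\sum_k\sup_{[k,k+1]}|\hat f|\le C\int|\hat f|,\qquad \sum_k|k||\hat f(k)|^4\le C\int(1+|\xi|)|\hat f(\xi)|^4d\xi.\tag{1}$$
Both follow from $\hat f=\hat f*\hat\chi$ and Hölder's inequality, where $\chi$ is a smooth cutoff equal to one on $[0,1]$.

The large sieve (Montgomery and Vaughan, 1974) states that for $\delta$-separated reals $x_j$ and any interval $I$ with $|I|\ge1/\delta$,
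$$\operatorname{avg}_I\Big|\sum_jc_je(x_j\xi)\Big|^2\le2\sum_j|c_j|^2.\tag{2}$$

## 4 The Entropy Threshold and Optimality of the NTK

Fix $t\in\mathbb R$ and let $n_L(t)=\lceil\exp(H_L+t\sqrt{V_L})\rceil$.

**Theorem 3 (Cutoff).** *If $\liminf V_L/L>0$, then $R_{\rm NTK}(n_L(t))\to\Phi(-t)/12$.*

*Proof.* The summands of $\log(1/r)$ are independent and uniformly bounded, so the central limit theorem applies. Lemma 2 with $A=L$ gives
$$\mathcal E(K)\to\Phi(-t)/12\quad\text{whenever}\quad\log K=H_L+t\sqrt{V_L}+o(\sqrt L).\tag{3}$$
Both cutoffs in Lemma 1(c) have this form. ∎

**Remark (The RKHS norm gives a different exponent).** For a shared peak, $\|g_L'\|^2=(pq)^{-L}$. This increases as $p$ leaves $1/2$, while the sample size $e^{h(p)L}$ decreases.

At $p=1/2$, Lemma 1(c) places the threshold at $2^L$, up to powers of $L$. The $\Omega(4^L)$ bound stated by Ganguli and Constantinescu therefore does not hold with a tuned ridge. Its derivation transfers a bound for an RKHS ball to a single target. Their conclusion that the gap is exponential is unaffected.

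**Theorem 4 (Independent layers).** *Let the $p_\ell$ be independent, with densities bounded by $D$. Then for every $L$,*
$$\mathbb E\sum_k|k|\,|\hat g_L(k)|^4\le C(p_0)\,D.\tag{4}$$
*If they are also identically distributed, then $R_{\rm best}(n_L(t))\to\Phi(-t)/12$ in probability over the peaks.*

*Proof.* A new first layer superposes two dilated copies of the spectrum. A random peak makes it unlikely that both copies are large at the same frequency.

*Step 1: one layer.* Let $G$ be real with $\|G\|^2=1/12$, and put $\Xi(G)=\int_0^\infty\xi|\hat G(\xi)|^4d\xi$. We have
$$\widehat{G\circ T_p}(\xi)=p\,\hat G(p\xi)+q\,e(-\xi)\hat G(-q\xi).$$
For $u,v\ge0$,
$$(u+v)^4\le(1+p_0)(u^4+v^4)+(6+8/p_0)u^2v^2.$$
Since $p^2+q^2\le1-p_0$, it follows that
$$\Xi(G\circ T_p)\le(1-p_0^2)\,\Xi(G)+C\int_0^\infty\xi\,|\hat G(p\xi)|^2|\hat G(q\xi)|^2d\xi .$$

*Step 2: average over the peak.* The map $(p,\xi)\mapsto(p\xi,q\xi)$ is injective and has Jacobian $\xi$. If $p$ is independent of $G$, the last integral therefore has conditional expectation at most $D(\int_0^\infty|\hat G|^2)^2=D/24^2$.

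Start from $G(x)=x-\frac12$, for which $\Xi$ is finite, and precompose with $T_{p_L},\dots,T_{p_1}$ in turn. Each step preserves $\|G\|$. The recursion gives $\mathbb E\,\Xi(g_L-\frac12)\le CD$, and (1) gives (4).

*Step 3: the risk.* Lemma 1(a) and $1/(1+u)\ge1-u$ imply
$$R_{\rm best}(n)\ge\mathcal E(K)-\frac n{\sigma^2K}\sum_k|k||\hat g_L(k)|^4.\tag{5}$$
Take $K=Ln_L(t)$. The last term tends to zero in probability. Since $V_L/L$ has a positive limit almost surely, (3) applies. The matching upper bound is Theorem 3. ∎

Even exponentially small perturbations make the sawtooth hard for every stationary kernel.

**Corollary 5.** *Let the $p_\ell$ be independent and uniform on $[\frac12-\eta,\frac12+\eta]$, where $0<\eta=\eta_L\le L^{-1/2}$. If $n=o(\eta2^L)$, then $R_{\rm best}(n)\ge\frac1{12}-o(1)$ in probability.*

*Proof.* Here $H_L=L\log2-O(1)$ and $V_L=O(1)$. Choose $n/\eta\ll K\ll2^L$. Lemma 2, with $A\to\infty$ slowly, gives $\mathcal E(K)\to1/12$. Now apply (4) and (5). ∎

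## 5 An Exponential Gain from Weight Sharing

**Theorem 6 (Shared layers).** *Let $p_\ell=p$ for all $\ell$, and write $h=h(p)$.*

*(a) For every transcendental $p$ there is $c\in(0,h)$ such that, at $n=\lceil e^{(h-c)L}\rceil$,*
$$R_{\rm best}(n)\to0\qquad\text{and}\qquad R_{\rm NTK}(n)\to\tfrac1{12}.$$

*(b) For almost every $p$ there is $c'>0$ such that $R_{\rm best}(\lceil e^{c'L}\rceil)\to\frac1{12}$.*

The inverse branches of $T_p$ are $\psi_0(x)=px$ and $\psi_1(x)=1-qx$. For a binary word $w$ of length $M$, write
$$\psi_w=\psi_{w_1}\circ\cdots\circ\psi_{w_M},\qquad\psi_w(x)=x_w+\rho_wx.$$
A *type class* $\mathcal W$ consists of all words of a given length with a given number of ones. They share one ratio $\rho_{\mathcal W}$, with modulus $r_{\mathcal W}$. Put
$$P_{\mathcal W}(\xi)=\sum_{w\in\mathcal W}e(-\xi x_w).$$
The points $x_w$ in a class are $r_{\mathcal W}$-separated, and $r_{\mathcal W}|\mathcal W|\le1$. By (2),
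$$r_{\mathcal W}\operatorname{avg}_I|P_{\mathcal W}|^2\le2\qquad\text{if }|I|\ge1/r_{\mathcal W}.\tag{6}$$
The main estimate says that the first moment is much smaller than (6) suggests.

**Lemma 7 (Strong disorder).** *Let $p$ be transcendental. There are arbitrarily large $M$ such that*
$$\sqrt{r_{\mathcal W}}\,\operatorname{avg}_I|P_{\mathcal W}|\le M^{-11}$$
*for every type class of length $M$ and every interval with $|I|\ge e^{M^3}$.*

Lemma 7 is proved in Supplement B, and Theorem 6(b) in Supplement C.

*Proof of Theorem 6(a).* We approximate $g_L-\frac12$ by a function with small Wiener norm $\|f\|_A=\int_{\mathbb R}|\hat f|$.

*Step 1: append a buffer.* Take a large $M$ from Lemma 7, and let $B=M+M^4$. Partition the words of length $B$ into products $\mathcal V=\mathcal W\times\mathcal W'$ of type classes of lengths $M$ and $M^4$. Write $r,r'$ for the moduli of their ratios, so that $r_{\mathcal V}=rr'$. Then
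$$|P_{\mathcal V}(\xi)|=|P_{\mathcal W}(\xi)|\,|P_{\mathcal W'}(r\xi)|.$$
Let $|I|=1/r_{\mathcal V}$, and cover $rI$ by $\lceil1/r'\rceil$ consecutive unit intervals $J$. Set
$$\alpha_J=\sqrt r\int_J|P_{\mathcal W}(y/r)|\,dy,\qquad\beta_J=\sqrt{r'}\sup_J|P_{\mathcal W'}|.$$
By (6), $\alpha_J\le\sqrt2$. Since $1/r'\ge e^{M^3}$, Lemma 7 bounds the average of $\alpha_J$ by $M^{-11}$.

The average of $\beta_J^2$ is at most an absolute constant. To see this, use $\sup_J|f|^2\le2\int_J(|f|^2+|f'|^2)$ and (2), noting that all $x_w$ lie in $[0,1]$. Cauchy–Schwarz now gives
$$\sqrt{r_{\mathcal V}}\,\operatorname{avg}_I|P_{\mathcal V}|\le CM^{-11/2}.\tag{7}$$

*Step 2: a contraction.* For $f$ supported in $[0,1]$, let $S_{\mathcal V}f=\sum_{w\in\mathcal V}f\circ\psi_w^{-1}$. This function is supported in $[0,1]$ and has transform $r_{\mathcal V}\hat f(\rho_{\mathcal V}\xi)P_{\mathcal V}(\xi)$. By (1) and (7),
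$$\sqrt{r_{\mathcal V}}\,\|S_{\mathcal V}f\|_A\le CM^{-11/2}\|f\|_A.$$
There are $(M+1)(M^4+1)$ sets $\mathcal V$. We can therefore fix $M$ so large that
$$\sum_{\mathcal V}\sqrt{r_{\mathcal V}}\,\|S_{\mathcal V}f\|_A\le\tfrac12\|f\|_A,\tag{8}$$
and that $c:=(\log2)/(2B)$ is less than $h/3$.

*Step 3: iterate.* Write $L=NB+\ell$ with $0\le\ell<B$. Given $\varepsilon>0$, choose a smooth $f$ supported in $(0,1)$ with $\|f-(T_p^\ell-\frac12)\|\le\varepsilon$. Only $B$ such functions are needed as $L$ varies.

We have $f\circ T_p^{NB}=\sum_\gamma S_\gamma f$. Here $\gamma=(\mathcal V_1,\dots,\mathcal V_N)$, $S_\gamma=S_{\mathcal V_1}\cdots S_{\mathcal V_N}$, and we put $r_\gamma=\prod_ir_{\mathcal V_i}$. Let $F$ be the part of the sum with $r_\gamma\ge e^{-(h+c)L}$.

By the law of large numbers, the discarded terms are supported on a set of measure $o(1)$. Since $T_p$ preserves Lebesgue measure, $\|g_L-\frac12-F\|\le\varepsilon+o(1)$. Iterating (8) gives
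$$\|F\|_A^2\le e^{(h+c)L}\,4^{-N}\|f\|_A^2\le C_\varepsilon e^{(h-3c)L}.$$

*Step 4: choose the kernel.* Let $S$ contain $0$ and the frequencies of the $\lceil e^{(h-2c)L}\rceil$ largest Fourier coefficients of $F$. By (1),
$$\sum_{k\notin S}|\hat F(k)|^2\le e^{-(h-2c)L}\Big(\sum_k|\hat F(k)|\Big)^2\to0.$$
Lemma 1(b) gives $\limsup R_{\rm best}(n)\le\varepsilon^2$. Since $c$ does not depend on $\varepsilon$, the limit is zero. The NTK statement follows from Lemmas 1(c) and 2 and the law of large numbers. ∎

## 6 Discussion

The NTK's limiting curve depends only on the distribution of the target's slopes. A tuned kernel can also use repeated displacements between identical pieces. With shared weights, replacing $01$ by $10$ in a word translates a piece without resizing it, and exponentially many pieces undergo the same translation. Independent peaks destroy these exact repetitions, and Theorem 4 shows that the remaining structure does not change the limiting curve.

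**Limitations and future work.**

1. The proof gives no useful numerical value for $c$, and the optimal exponent for shared layers remains unknown.
2. Algebraic peaks other than $1/2$ are not covered by Theorem 6(a).
3. A block with $b$ generic slopes leads to paths in $b-1$ transverse dimensions. Polymer theory suggests that the gain could disappear for some $b\ge4$. We have not proved this.

## 7 Conclusion

On compositions of independent asymmetric tents, the NTK learns at the entropy threshold and is optimal among stationary kernels to second order. Sharing a generic peak across layers makes it exponentially suboptimal within the same family. In both cases every stationary kernel needs exponentially many samples, which is not true of the symmetric sawtooth.

# Supplementary Material

## A The Background Lemmas

**Proof of Lemma 1.**

*Step A1 (part (a)).* Write the estimator as $\sum_iy_i\ell_i$, where the functions $\ell_i$ depend only on the inputs. Rotating all inputs rotates every $\ell_i$. Averaging over rotations shows that the $k$th coefficient of the estimator has mean $m_k\hat g(k)$, where
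$$m_k=\mathbb E\sum_ie(kx_i)\hat\ell_i(k).$$
Its variance is at least $\sigma^2\mathbb E\sum_i|\hat\ell_i(k)|^2\ge\sigma^2|m_k|^2/n$. Minimize $|1-m_k|^2|\hat g(k)|^2+\sigma^2|m_k|^2/n$ over $m_k$ and sum over $k$.

*Step A2 (a general upper bound).* Put $\theta_k=\mu_k/(\mu_k+\lambda)$ and $d=\sum_k\theta_k$. Suppose that $\frac12\le d=O(n/\log^2n)$ and $\max_k\mu_k/\lambda\le n^3$. Let
$$Q(u)=\|u\|^2+\lambda\|u\|_{\mathcal H}^2=\sum_k|\hat u(k)|^2/\theta_k,$$
and let $Q_n$ be its empirical version. In the Hilbert norm $\sqrt Q$, every point evaluation has squared norm $d$.

We use the following case of the operator Bernstein inequality (Minsker, 2017). For i.i.d. vectors of squared norm $d\ge\frac12$ and second-moment operator at most $I$, the empirical second moment is within $\frac12$ of its mean in operator norm, except with probability $Cde^{-cn/d}$. Outside that event, $Q_n\ge Q/2$.

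Let $f_\lambda$ have coefficients $\theta_k\hat g(k)$, and let $u$ be the estimator minus $f_\lambda$. The normal equations give
$$Q_n(u)=\langle y-f_\lambda,u\rangle_n-\langle g-f_\lambda,u\rangle=\sum_k\overline{\hat u(k)}\,\zeta_k,$$
where each $\zeta_k$ is a centered sample mean with variance at most $(1+\sigma^2)/n$. Thus $\|u\|^2\le4\sum_k\theta_k|\zeta_k|^2$, and the right side has expectation $O(d/n)$.

The exceptional event depends only on the inputs. On it, comparison with zero bounds the estimator's squared $L^2$ norm by $n^3\|y\|_n^2$, so it contributes $o(1)$. The risk is therefore
$$\sum_k(1-\theta_k)^2|\hat g(k)|^2+o(1).$$

For (b), let $\mu$ be the indicator of $S\cup(-S)\cup\{0\}$ and take $\lambda=1/n$. For the upper bound in (c), take $\lambda=K^{-2}$ with $K=n/\log^2n$. Then $d\asymp K$, and $\theta_k\to1$ uniformly for $|k|\le n/\log^3n$.

*Step A3 (the lower bound in (c)).* Each circular spacing $\delta_i$ of the inputs satisfies $\Pr(\delta_i<t)\le nt$. Hence $\min_i\delta_i\ge n^{-3}$ with probability $1-o(1)$, and $\mathbb E\min(\delta_i^{-1},n^3)=O(n\log n)$. With probability $1-o(1)$ we therefore have $\sum_i\delta_i^{-1}\le n^2\log^2n$, and also $\max_iy_i^2=O(\log n)$.

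The piecewise linear interpolant of the data then has squared $H^1$ norm $O(n^2\log^3n)$. For every $\lambda$, the ridge estimator has no larger RKHS norm than this interpolant. Its Fourier mass above $n\log^3n$ is thus $o(1)$. ∎

**Proof of Lemma 2.** Split $g_L-\frac12=G_{\rm f}+G_{\rm m}+G_{\rm c}$ over the fine pieces with $r\le1/(AK)$, the intermediate pieces, and the remaining coarse pieces with $r\ge A/K$.

The fine part has squared norm $\Pr(r\le1/(AK))/12$. It has a periodic primitive bounded by $1/(AK)$, so its mass at $|k|\le K$ is $O(A^{-2})$.

The coarse part is bounded by $\frac12$ and has total variation at most $2K/A$. Thus $\|G_{\rm c}-G_{\rm c}(\cdot+t)\|^2\le2|t|K/A$. Averaging over $|t|\le1/K$ shows that its mass at $|k|>K$ is $O(1/A)$. The triangle inequality finishes the proof. ∎

## B Proof of Lemma 7

We construct exponential sums $Y_i$ that are small in mean square but act almost as the identity when multiplied by $P_{\mathcal W}$.

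**Step B1 (polynomials).** Replace $p$ by an indeterminate $a$, and put $b=a-1$. A *monomial of level $n$* is $a^{n-j}b^j$ with $0\le j\le n$. If $w|k$ denotes the prefix of length $k$, then $\rho_{w|k}$ is a monomial of level $k$, and
$$x_w=\sum_{k<|w|}w_{k+1}\,\rho_{w|k}\in\mathbb Z[a].\tag{9}$$
A bar denotes evaluation at $a=\frac12$. We have $\bar x_w\in[0,1]$, and $\bar x_w$ determines $w$ within its type class.

We need a Wronskian bound of the kind used by Brownawell and Masser (1986).

> **(W)** A nonzero linear combination $F$ of at most $R$ monomials, all of level at least $n$, has degree at least $n-\binom R2$.

To prove it, reduce $R$ if necessary and write $F=\sum_{l\le R}c_lf_l$, with linearly independent monomials $f_l$ and $c_1\ne0$. Their Wronskian is a nonzero polynomial multiple of $(ab)^{-\binom R2}\prod_lf_l$. Its degree is therefore at least $\sum_l\deg f_l-2\binom R2$. Replacing $f_1$ by $F/c_1$ leaves the Wronskian unchanged, and bounds its degree by $\deg F+\sum_{l\ge2}\deg f_l-\binom R2$. Comparing the two bounds gives (W).

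**Step B2 (test monomials and typical words).** Let $m$ be large, $M=97m$ and $s=\lceil\log^2m\rceil$. For $1\le i\le48$, let $B_i$ be the set of integers in $((2i-1)m,2im]$, and put
$$\mathcal T_i=\{a^{n-j}b^j:\ n\in B_i,\ |j-qn|\le2s\sqrt m\}.$$
Then $|\mathcal T_i|\le5sm^{3/2}$. A sum of monomials from distinct sets $\mathcal T_i$ determines its summands, because its two leading coefficients identify the highest one.

The *window* of level $n$ consists of positions $n-2s,\dots,n+1$. We say that $w$ *absorbs* a monomial $t$ if $x_w+t=x_{w'}$, where $w'$ is obtained by permuting the letters of $w$ in the window of $t$. This depends only on the window's letters and on the number of ones before it. Let $\deg_i(w')$ count the $t\in\mathcal T_i$ for which $w'$ arises in this way.

For a word $u$ of length $2s+2$, let $d(u)$ count the monomials of level $2s+1$ that equal $x_u-x_{u'}$ for some permutation $u'$ of $u$. Clearly $d(u)\le2s+2$. Since $x_{01}-x_{10}=b$, we have $d(u)\ge1$ whenever $u$ ends in $01$.

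Give words the product law in which $0$ has probability $p$, and set
$$\Delta=m\,\mathbb E\,d(u)\ge pqm.$$
Call $w\in\{0,1\}^M$ *typical* if the following hold.

- **(T1)** For each $k$, the number of ones in $w|k$ is within $s\sqrt m$ of $qk$.
- **(T2)** For each $i$, the sum of $d$ over the windows of the levels in $B_i$ is within $s^3\sqrt m$ of $\Delta$.
- **(T3)** Each subword $u$ of $s$ consecutive letters satisfies $\operatorname{dist}(\nu\bar x_u,\mathbb Z)\ge2^{-s/2}$ for all integers $1\le\nu\le4M$.

Each condition fails with probability $m^{-\omega(1)}$. For (T1) this is Hoeffding's inequality. For (T2) it is McDiarmid's inequality, since one letter changes the sum by at most $(2s+2)^2$. For (T3), the forbidden values of $\bar x_u$ lie in $O(M^2)$ intervals of length $O(2^{-s/2})$. Each interval allows $O(1)$ prefixes of length $\lfloor s/2\rfloor$, and each prefix has probability at most $\max(p,q)^{\lfloor s/2\rfloor}$.

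Permuting a window $u$ changes $x_w$ by $\rho\,(x_{u'}-x_u)$, where $\rho$ is the ratio of the preceding prefix. Under (T1), the product of $\rho$ with any monomial of level $2s+1$ lies in the relevant $\mathcal T_i$. The sum in (T2) then equals $\deg_i(w)$, so
$$|\deg_i(w)-\Delta|\le s^3\sqrt m\qquad\text{for typical }w.\tag{10}$$

**Step B3 (relations are local).** Fix a type class $\mathcal W$ of length $M$ and a set $U\subseteq\{1,\dots,48\}$. Suppose that
$$x_w+\sum_{i\in U}t_i=x_{w'}+\sum_{i\in U}t_i',\tag{11}$$
where $w,w'\in\mathcal W$, the word $w$ is typical, and $t_i,t_i'\in\mathcal T_i$.

*Claim.* If the levels of $t_i$ and $t_i'$ differ by more than $s^3$, then $w$ absorbs $t_i$.

Mark $M$ and the levels of all the test monomials in (11). Call $k\in\{0,\dots,M\}$ *$l$-free* if $[k,k+l]$ contains no marked level. Let $j,j'$ be the numbers of ones in $w|k$ and $w'|k$.

*First, if $k$ is $s$-free, then $j\equiv j'\pmod2$.* Evaluate (11) at $\frac12$ and multiply by $2^k$. Monomials of level below $k$ give even integers. If $v,v'$ are the suffixes after position $k$, we obtain
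$$(-1)^j\bar x_v\equiv(-1)^{j'}\bar x_{v'}+O(2^{-s})\pmod2.$$
Opposite parities would put $\bar x_v$ within $O(2^{-s})$ of $0$ or $1$. Truncating $v$ to its first $s$ letters changes $\bar x_v$ by at most $2^{-s}$, so this contradicts (T3).

*Second, if $k$ is $2s$-free, then $j=j'$.* The parities agree at $k,\dots,k+s$, so the next $s$ letters of $w$ and $w'$ form a common word $u$. Equation (11) becomes
$$F_0+(\rho_{w|k}-\rho_{w'|k})\,x_u+F_1=0.$$
Here $F_0\in\mathbb Z[a]$ has degree below $k$, and $F_1$ is a signed sum of $O(M)$ monomials with levels in $[k+s,M]$.

At $\frac12$, the bracket vanishes and has derivative $\pm4(j-j')2^{-k}$. Differentiate the identity there and multiply by $2^k$. The term from $F_0$ is an integer, so
$$\operatorname{dist}\big(4(j-j')\bar x_u,\mathbb Z\big)=O(M^22^{-s}).$$
By (T3), $j=j'$.

*Third, the relation splits.* Expand (11) using (9). The two terms of level $k$ cancel whenever $k$ and $k+1$ are both $2s$-free. Only $O(s)$ monomials remain, each with level in $[n'-2s-1,n']$ for some marked $n'$.

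Let $n$ be the level of $t_i$. Every other mark is more than $s^3$ away, whereas the loss in (W) is $O(s^2)$. The remaining terms above level $n$ sum to a polynomial of degree at most $n$, so by (W) their sum is zero. The terms with levels in $[n-2s-1,n]$ then sum to a polynomial of degree below $n-s^3$, so their sum is also zero.

Both $n-2s-1$ and $n+1$ are $2s$-free. Hence $w$ and $w'$ have equally many ones before the window of $t_i$, and equally many inside it. Replacing that window of $w$ by the corresponding window of $w'$ adds exactly $t_i$ to $x_w$. This proves the claim.

*Consequence.* Suppose $w$ absorbs none of the $t_i$. Then (11) has at most $(4s^3+2)^{|U|}$ solutions $(w',(t_i'))$. Indeed, each $\bar t_i'=\pm2^{-\operatorname{level}(t_i')}$ has at most $4s^3+2$ possible values. These values determine $\bar x_{w'}$, hence $w'$, hence $\sum_it_i'$, and hence every $t_i'$.

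**Step B4 (approximate identities).** Work in the real group algebra of the additive group $\mathbb Z[a]$. Its basis elements satisfy $[x][y]=[x+y]$, and $\|\cdot\|_2$ denotes the Euclidean norm of the coefficients. Put $r=r_{\mathcal W}$ and
$$P=\sum_{w\in\mathcal W}[x_w],\qquad Y_i=\frac1\Delta\sum_{t\in\mathcal T_i}[t].$$
Since sums of test monomials are distinct, every $S\subseteq\{1,\dots,48\}$ satisfies
$$\Big\|\prod_{i\in S}Y_i\Big\|_2\le m^{-|S|/4+o(1)}.\tag{12}$$

Next we have the identity
$$\Delta^{|S|}\prod_{i\in S}(1-Y_i)\,P=\sum_{U\subseteq S}(-1)^{|U|}\sum_{w\in\mathcal W}\ \prod_{i\in S\setminus U}\big(\Delta-\deg_i(w)\big)\sum_{(t_i)}\Big[x_w+\sum_{i\in U}t_i\Big].$$
The innermost sum runs over the $t_i\in\mathcal T_i$, $i\in U$, that $w$ does not absorb. To obtain the identity, multiply by one factor at a time and reindex each absorbed pair $(w,t)$ by the resulting word $w'$. This is legitimate because a permutation in a window of one block changes neither absorption nor $\deg$ in any other block.

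Fix $U$ and consider the typical words. They contribute at most $r^{-1}(5sm^{3/2})^{|U|}$ terms. By (10), the coefficients have modulus at most $(s^3\sqrt m)^{|S\setminus U|}$. By Step B3, each basis element occurs at most $(4s^3+2)^{|U|}$ times. This part therefore has norm at most $r^{-1/2}m^{3|S|/4+o(1)}$.

Every word of $\mathcal W$ has probability $r$, so at most $r^{-1}m^{-\omega(1)}$ of them are atypical. Their coefficients and the number of tuples $(t_i)$ are polynomial in $m$. For a fixed tuple, distinct words give distinct basis elements. By the triangle inequality over tuples, this part has norm $r^{-1/2}m^{-\omega(1)}$.

Dividing by $\Delta^{|S|}$ gives, uniformly in $\mathcal W$,
$$\sqrt r\,\Big\|\prod_{i\in S}(1-Y_i)\,P\Big\|_2\le m^{-|S|/4+o(1)}.\tag{13}$$

**Step B5 (return to the real line).** We use Gelfond's transcendence criterion (Gelfond, 1960) in the following form, with an absolute constant $C$. Suppose that for every large $N$ some nonzero $F\in\mathbb Z[a]$, of degree at most $N$ and with coefficients bounded by $e^N$, satisfies $|F(p)|\le e^{-CN^2}$. Then $p$ is algebraic.

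Our $p$ is transcendental and the values $M=97m$ have bounded gaps. So for infinitely many $m$, every nonzero integer polynomial of degree at most $M$ with coefficients bounded by $e^{2M}$ has $|F(p)|\ge e^{-M^3}$. For these $m$, the distinct polynomials occurring in (12) and (13) take $e^{-M^3}$-separated values at $p$.

Apply the homomorphism $[x]\mapsto e(-\xi x(p))$ to
$$P=\sum_{S\subseteq\{1,\dots,48\}}\Big(\prod_{i\notin S}Y_i\Big)\Big(\prod_{i\in S}(1-Y_i)\,P\Big).$$
Cauchy–Schwarz, (2), (12) and (13) give $\sqrt r\operatorname{avg}_I|P_{\mathcal W}|\le m^{-12+o(1)}$ whenever $|I|\ge e^{M^3}$. This is at most $M^{-11}$ for large $m$. ∎

## C Proof of Theorem 6(b)

Let $Z_L$ be the transform of $g_L-\frac12$. By Lemma 1(a), and Lemma 1(b) with $S=\{0\}$, it suffices to show that $\sup_{\xi>0}|Z_L(\xi)|$ decays exponentially for almost every $p$. Fix a compact interval $J\subset(0,1)\setminus\{\frac12\}$. The constants $C$ and $c_0$, and those in $O(\varepsilon L)$, depend only on $J$.

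**Step C1 (a product formula).** Cut words of length $L$ into $N=\lfloor L/4\rfloor$ groups of four letters and a remainder. Call a group *active* if it lies in $\{01,10\}^2$. The *pattern* $\gamma$ of a word records which groups are active and all letters outside them.

Words with one pattern have the same ratio before each group, and the same total ratio, of modulus $r_\gamma$. Let $y_i$ be $q\xi$ times the modulus of the ratio before group $i$. With $\phi(x)=x-\frac12$, the contribution of $\gamma$ to $Z_L(\xi)$ has modulus
$$\Pr\nolimits_p(\gamma)\,|\hat\phi(r_\gamma\xi)|\prod_{i\text{ active}}|\cos(\pi y_i)\cos(\pi pq\,y_i)|.\tag{14}$$
Also $|\hat\phi(y)|\le C\min(y,1/y)$ for $y>0$.

Choose $\varepsilon$ small, then an integer $G$ large, then $\delta$ small. Form $\lfloor N/G\rfloor$ segments of $G$ consecutive groups. Call $\gamma$ *good* if all but $\varepsilon N/G$ segments contain an active group. By Hoeffding's inequality, the other patterns have exponentially small total probability.

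Call $p$ *resonant* for $\gamma$ if some $\xi$ with $|\log(r_\gamma\xi)|\le\varepsilon L$ has the following property. All but $2\varepsilon N/G$ segments contain an active group for which both $y_i$ and $pq\,y_i$ are within $\delta$ of integers.

Suppose $\gamma$ is good and $p$ is not resonant. For each $\xi$, either $|\hat\phi(r_\gamma\xi)|\le Ce^{-\varepsilon L}$, or at least $\varepsilon N/G$ factors in (14) are at most $\cos\pi\delta$. So (14) is an exponentially small multiple of $\Pr_p(\gamma)$.

**Step C2 (resonant peaks are rare).** Fix $\gamma$. For a resonant pair $(p,\xi)$, select one witnessing group in each segment that has one, and record its two nearest integers. There are at most $(G+1)^{N/G}\le e^{\varepsilon L}$ selections of groups.

Suppose $(p,\xi)$ and $(\tilde p,\tilde\xi)$ give the same integers at a selected group $i$. Since $p\mapsto pq$ is bi-Lipschitz on $J$,
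$$|y_i-\tilde y_i|+y_i|p-\tilde p|\le C\delta.\tag{15}$$
Moving $l$ groups earlier divides $y_i$ by a product of $4l$ factors $p$ or $q$. The corresponding quantities there therefore differ by at most $C^l\delta$.

Read the record from the last selected group to the first. For small $\delta$, the next pair of integers is determined when $l\le2G$, and otherwise it has at most $C^l$ possible values. The longer gaps and the two end gaps have total length $O(\varepsilon L)$. In particular $y_i\le e^{O(\varepsilon L)}$ at the last selected group. There are thus $e^{O(\varepsilon L)}$ records in all.

At the first selected group, $y_i\ge e^{c_0L-O(\varepsilon L)}$ for some $c_0>0$. By (15), each record confines $p$ to an interval of length $e^{-c_0L+O(\varepsilon L)}$. For small $\varepsilon$, the resonant peaks in $J$ therefore have measure at most $e^{-c_0L/2}$.

**Step C3 (sum over patterns).** A pattern fixes the number $j$ of ones, and its probability is largest when $q=j/L$. Hence $\sum_\gamma\max_p\Pr_p(\gamma)\le L+1$, and
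$$\int_J\sum_\gamma\Pr\nolimits_p(\gamma)\,\mathbf 1\{p\text{ is resonant for }\gamma\}\,dp\le(L+1)e^{-c_0L/2}.$$
By Markov's inequality and Borel–Cantelli, for almost every $p\in J$ the integrand is eventually below $e^{-c_0L/4}$. Summing (14) over all patterns gives the required decay. Countably many intervals $J$ cover $(0,1)\setminus\{\frac12\}$. ∎
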